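\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,bm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Exp}[1]{\mathbf E\left[#1\right]}
\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\bx}{\bm x}
\newcommand{\bz}{\bm z}
\newcommand{\ba}{\bm a}
\newcommand{\grad}{\bm\nabla}
\newcommand{\EST}{\bm{EST}}
\DeclareMathOperator{\rd}{rd}

\title{A Simpler Proof of the Optimal Bounds\\ for Distributed Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In distributed mean estimation, $n$ machines hold vectors in $\R^d$ and must agree on an unbiased estimate of their average. Davies, Gurunathan, Moshrefi, Ashkboos and Alistarh showed that the error can be bounded in terms of the distances between the inputs, however large the inputs are. Their main theorem is a quantizer built from lattices that both pack and cover well in the given norm.

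We prove this theorem in a few lines, for all $\ell_p$ norms at once. The sender rounds each coordinate to an integer and transmits the color of the result in a greedy coloring of $\Z^d$. The only estimate needed is a bound on one binomial coefficient. We then derive the optimal $O(d\log q)$-bit mean estimation algorithm, with an error bound that holds on every run, and the upper bounds for variance reduction.
\end{abstract}

\section{Introduction}

Averaging vectors held by different machines is a basic step of distributed optimization, and the vectors are often much closer to one another than to the origin. Davies et al.~\cite{DGMAA} determined the communication cost of this situation. Their main theorem concerns two parties: if the receiver already knows the sender's vector to within $q\epsilon$, then $O(d\log q)$ bits give it an unbiased estimate with error $O(\epsilon)$. Their algorithms for $n$ machines are built on this quantizer.

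Their proof starts from a theorem of Rogers~\cite{Rogers}, which supplies a lattice whose covering radius is at most three times its packing radius. A separation argument, split into cases by norm, places each vector in the convex hull of nearby lattice points and so permits unbiased rounding. The rounded point is then sent modulo $q$. They also study the cubic lattice, where rounding is trivial, but under the $\ell_2$ norm they need a random rotation and lose a logarithmic factor.

Our observation is that this loss comes from the reduction modulo $q$, and that the cubic lattice itself is good enough. Rounding to $\Z^d$ moves a vector by at most $d^{1/p}$ in $\ell_p$. A ball of $q$ times that radius contains only $O(q)^d$ integer points. Residues modulo $q$ do not tell these points apart, but a greedy coloring does.

\paragraph{Contributions.}
\begin{itemize}
\item We prove the main theorem of \cite{DGMAA} at full strength, with no geometry of numbers and no convex hull lemma. Section~\ref{sec:quant} is the entire proof.
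\item We deduce their mean estimation theorem from a telescoping sum. This avoids a sampling step whose analysis in \cite{DGMAA} holds for $\ell_2$ but not for $\ell_1$ or $\ell_\infty$.
\item We recover their two upper bounds for variance reduction. A standard fingerprint takes the place of their error-detecting coloring.
\end{itemize}

\subsection{Problem Definitions and Discussion}

There are $n\ge2$ machines. Machine $v$ holds $\bx_v\in\R^d$, and $\bm\mu=\frac1n\sum_v\bx_v$.

In \textsc{MeanEstimation}, the machines know a number $y>0$ that bounds every distance $\|\bx_u-\bx_v\|$. They must all output one vector $\EST$ with $\Exp{\EST}=\bm\mu$. The output variance is $\Exp{\|\EST-\bm\mu\|^2}$.

In \textsc{VarianceReduction}, the inputs are independent with a common unknown mean $\grad$, and $\Exp{\|\bx_v-\grad\|^2}\le\sigma^2$ for a known $\sigma>0$. The target is now $\grad$. An algorithm \emph{succeeds with high probability} if there is a random vector $\EST$, with mean $\grad$ and the stated variance, that all machines output with probability at least $1-n^{-c}$. Here $c\ge1$ is any fixed integer.

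\paragraph{Distributed Model.}
As in \cite{DGMAA}, any two machines can exchange messages, and a machine is charged for the bits it sends and receives. Rounds and local computation are free. A bound is \emph{strict} if it holds on every run. Our algorithms use only private randomness.

\paragraph{Vector Norms.}
The norms treated in \cite{DGMAA} are $\ell_1$, $\ell_2$ and $\ell_\infty$. Here $\|\cdot\|$ is any $\ell_p$ norm with $1\le p\le\infty$, and no constant depends on $p$. All balls are closed.

We state the variance reduction results in terms of $V=\Exp{\|\bm\mu-\grad\|^2}$, the variance of the exact average. Under $\ell_2$ we have $V\le\sigma^2/n$, which gives the bounds as written in \cite{DGMAA}. In general only $V\le\sigma^2$ is guaranteed. For example, inputs drawn uniformly from $d\ge2n$ standard basis vectors have $V\ge1$ under $\ell_1$, although one may take $\sigma=2$.

\subsection{Related Work}

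To our knowledge, the lattice argument of \cite{DGMAA} is the only previous proof of their main theorem for $\ell_1$ and $\ell_2$. For $\ell_\infty$, their coordinate-wise scheme is already elementary. Mayekar, Suresh and Tyagi~\cite{MST} analyze that scheme after a random rotation. Their estimator is fast, but it has a small bias and is a factor $O(\log\log n)$ from optimal in their setting. The schemes of \cite{SSRY,VM} exploit similar inputs without knowing $y$, but their $\ell_2$ and $\ell_\infty$ error bounds depend on the input norms.

The ingredients of our proof are classical, and the contribution is to combine them for this problem. Sending a color to a receiver with side information is due to Witsenhausen~\cite{Wit}, and the greedy bound is the one behind Gilbert's codes~\cite{Gil}. Randomized scalar rounding followed by lossless coding goes back to Ziv~\cite{Ziv}; see Reani and Merhav~\cite{RM} for correlated random sources. The fact that a unit vector rounded to a grid of spacing $d^{-1/2}$ takes $O(d)$ bits to describe underlies the variable-length schemes of \cite{QSGD,SYKM}. Decoding by proximity to the receiver's own input is retained from \cite{DGMAA}.

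Our tree algorithm passes each rounding remainder to a neighbor, as in error diffusion~\cite{FS}. Kalyanasundaram and Newport~\cite{KN} similarly spread binary addition over a network in order to count with $O(1)$ bits per node.

\section{Our Results}

Throughout, $q\ge2$ is an integer. Theorems~\ref{thm:quant}--\ref{thm:VR2} correspond to Theorems 1--4 of \cite{DGMAA}.

\subsection{Grid-Based Quantization}

\begin{theorem}[Main theorem]\label{thm:quant}
For every $\epsilon>0$ there is a protocol in which a party holding $\bx_u\in\R^d$ sends one message of $\lceil d\log_2(17(q+1))\rceil=O(d\log q)$ bits, with the following guarantee. Any party holding $\bx_v$ with $\|\bx_u-\bx_v\|\le q\epsilon$ recovers a vector $\bz$ such that $\Exp{\bz}=\bx_u$ and, on every run, $\|\bz-\bx_u\|\le\epsilon$.
\end{theorem}

A promise of the form $\|\bx_u-\bx_v\|=O(q\epsilon)$ is covered by increasing $q$ by a constant factor.

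\subsection{Upper Bounds}

\begin{theorem}\label{thm:ME}
There is a \textsc{MeanEstimation} algorithm using strictly $O(d\log q)$ bits per machine for which $\|\EST-\bm\mu\|\le4y/q$ on every run. In particular, its output variance is at most $16y^2/q^2=O(y^2/q)$.
\end{theorem}

\begin{theorem}\label{thm:VR}
There is a \textsc{VarianceReduction} algorithm, succeeding with high probability, that uses strictly $O(d\log n)$ bits per machine and has output variance $O(V+\sigma^2/n)$.
\end{theorem}

\begin{theorem}\label{thm:VR2}
There is a \textsc{VarianceReduction} algorithm, succeeding with high probability, that uses $O(d\log q+\log n)$ expected bits per machine and has output variance $O(V+\sigma^2/q^2)$.
\end{theorem}

\subsection{Lower Bound}

To show that Theorem~\ref{thm:ME} is tight, we include Theorem 6 of \cite{DGMAA}. The proof in Section~\ref{sec:LB} is a condensed form of their volume argument.

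\begin{theorem}\label{thm:LB}
Suppose that in a \textsc{MeanEstimation} algorithm some fixed machine receives at most $b$ bits in expectation on every input. Then on some input the output variance is $\Omega(y^22^{-3b/d})$.
\end{theorem}

\section{Quantization Method}\label{sec:quant}

Multiplying the norm by a constant only rescales $\epsilon$, $y$ and $\sigma$. From now on we therefore take $\|\bx\|=d^{-1/p}\|\bx\|_p$. By the power mean inequality,
\begin{equation}\label{eq:norm}
\tfrac1d\|\bx\|_1\le\|\bx\|\le\|\bx\|_\infty .
\end{equation}
We use no other special property of the norm.

\subsection{Grid Coloring}

\begin{lemma}\label{lem:color}
For every integer $R\ge1$, there is a coloring $c_R$ of $\Z^d$ with at most $(17R)^d$ colors such that no ball of radius $R$ in $\R^d$ contains two integer points of the same color.
\end{lemma}

\begin{proof}
Call two distinct points of $\Z^d$ \emph{neighbors} if their $\ell_1$ distance is at most $2Rd$. By \eqref{eq:norm}, any two integer points in a ball of radius $R$ are neighbors.

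An integer vector of $\ell_1$ norm at most $2Rd$ is specified by $d$ signs and $d$ nonnegative integers with sum at most $2Rd$. Since $\binom md\le(em/d)^d$, the number of neighbors of a point is at most
\[
2^d\binom{2Rd+d}{d}\le\bigl(2e(2R+1)\bigr)^d<(17R)^d .
\]
Go through $\Z^d$ in a fixed enumeration, and give each point the first color not used by an earlier neighbor.
\end{proof}

To \emph{send $\bz\in\Z^d$ at radius $R$} is to transmit $c_R(\bz)$, using $\lceil d\log_2(17R)\rceil$ bits. A receiver who knows any point within distance $R$ of $\bz$ recovers $\bz$ exactly: it is the only point of that color in the ball of radius $R$ around the known point.

\subsection{Encoding and Decoding Procedures}

For $\bx\in\R^d$, let $\rd(\bx)\in\Z^d$ have $i$th coordinate $\lfloor x_i\rfloor+1$ with probability $x_i-\lfloor x_i\rfloor$, and $\lfloor x_i\rfloor$ otherwise. This coordinate has mean $x_i$ and is within $1$ of $x_i$. So, by \eqref{eq:norm},
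\begin{equation}\label{eq:round}
\Exp{\rd(\bx)}=\bx,\qquad \|\rd(\bx)-\bx\|\le1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:quant}]
Scale the inputs so that $\epsilon=1$. The sender draws $\bz=\rd(\bx_u)$ and sends it at radius $q+1$. By \eqref{eq:round}, $\bz$ has mean $\bx_u$ and is within $1$ of $\bx_u$. Hence $\|\bz-\bx_v\|\le q+1$, and the receiver recovers $\bz$.
\end{proof}

\section{Mean Estimation and Variance Reduction Algorithms}\label{sec:alg}

A strict bound for every machine calls for averaging along a tree. If each node rounds its own average, the errors can accumulate over the $\log n$ levels. Davies et al.\ limit the depth by averaging a random sample of $q$ inputs, and bound the variance of the sample mean by $O(y^2/q)$.

That bound is valid for $\ell_2$ but fails for the other two norms. Under $\ell_1$, if the inputs are $n$ distinct standard basis vectors, then $y=2$ and every sample of size $q<n$ has error $2(1-q/n)$. Under $\ell_\infty$, take one coordinate for each $q$-set of machines, indicating membership in that set. Then $y=1$ and every sample has error at least $1-q/n$.

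We use all the inputs instead, and make the rounding errors cancel.

\subsection{Tree-Topology Algorithm}

Scale the inputs so that $y=q$. Take a complete binary tree with leaves $1,\dots,N$, where $N$ is the power of two with $n\le N<2n$, and put $\bx_v=\bm0$ for $v>n$. Algorithm~\ref{alg:tree} gives each node $t$ a value $\ba_t\in\Z^d$.

\begin{algorithm}[H]
\caption{\textsc{CarryTree}}\label{alg:tree}
\begin{algorithmic}
\State Each leaf $v$ sets $\ba_v=\rd(\bx_v)$.
\For{each level above the leaves, from the bottom up}
\State The leftmost node draws a fresh uniform \emph{carry} $\bm r\in\{0,1\}^d$.
\For{each node $t$ of the level, from left to right, with children $t'$ and $t''$}
\State Divide with remainder: $\ba_{t'}+\ba_{t''}+\bm r=2\ba_t+\bm r'$, where $\bm r'\in\{0,1\}^d$.
\State Pass $\bm r'$ to the next node of the level, if any, as its carry $\bm r$.
\EndFor
\EndFor
\State Relay $\ba_{\rm root}$ down the tree. All machines output $\EST=\frac Nn\ba_{\rm root}$.
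\end{algorithmic}
\end{algorithm}

Let $\bm A_t$ be the average of $\bx_v$ over the leaves $v$ of the subtree of $t$.

\begin{lemma}\label{lem:tree}
For arbitrary fixed inputs, every node $t$ has $\Exp{\ba_t}=\bm A_t$ and $\|\ba_t-\bm A_t\|\le2$.
\end{lemma}

\begin{proof}
Let $t$ have height $k$, and let $\bm S_j$ be the sum of the values at height $j$ in its subtree. For $1\le j\le k$, add up the division identities of these nodes. The nodes are consecutive, so the inner carries cancel, and $\bm e_j:=2\bm S_j-\bm S_{j-1}$ is the first incoming carry minus the last outgoing one. Thus $\|\bm e_j\|\le1$.

Modulo $2$, each carry at height $j$ is that level's fresh random vector plus a sum of values from height $j-1$, which are independent of it. So each carry is uniform on $\{0,1\}^d$, and $\Exp{\bm e_j}=\bm0$. Finally,
\[
\ba_t=\bm S_k=2^{-k}\bm S_0+\sum_{j=1}^k2^{j-1-k}\bm e_j .
\]
By \eqref{eq:round}, the first term has mean $\bm A_t$ and is within $1$ of it. The sum has mean $\bm0$ and norm at most $1$.
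\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ME}]
We have $\bm A_{\rm root}=\frac nN\bm\mu$. By Lemma~\ref{lem:tree}, $\Exp{\EST}=\bm\mu$ and $\|\EST-\bm\mu\|\le2N/n<4=4y/q$.

It remains to transmit the values. Let $\alpha_t$ be the fraction of leaves in the subtree of $t$ that are among the first $n$. Every machine $v$ knows the point $\alpha_t\bx_v$, and
\[
\|\ba_t-\alpha_t\bx_v\|\le2+\|\bm A_t-\alpha_t\bx_v\|\le2+\alpha_ty\le q+2 .
\]
So any value can be sent to any machine at radius $q+2$, using $O(d\log q)$ bits. A carry takes $d$ bits.

Let machine $v$ play leaf $v$, and share the remaining $2N-1-n<3n$ nodes evenly among the machines. Each machine plays at most four nodes, and each node sends or receives at most eight messages.
\end{proof}

\subsection{Application to \textsc{VarianceReduction}}

\begin{proof}[Proof of Theorem~\ref{thm:VR}]
Run the same protocol with $y=2\sigma n^c$ and $q=n^{c+1}$. A receiver that finds no point of the right color uses $\bm0$. Message lengths are fixed, so the cost is strictly $O(d\log n)$.

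Let $\EST$ be the result of Algorithm~\ref{alg:tree} when every value is delivered correctly. Lemma~\ref{lem:tree} does not use the distance promise. Hence, given the inputs, $\EST$ has mean $\bm\mu$ and is within $4y/q=8\sigma/n$ of it. It therefore has mean $\grad$ and variance at most $2V+128\sigma^2/n^2$.

By Markov's inequality and a union bound, all inputs are within $y/2$ of $\grad$ except with probability $n\cdot n^{-2c}\le n^{-c}$. When they are, the promise holds and all machines output $\EST$.
\end{proof}

\section{Error Detection in Quantization}\label{sec:error}

To lower the expected cost, we double the radius until the receiver has the right point. It recognizes that point by the usual polynomial fingerprint for equality testing (see \cite{KuN}).

\begin{lemma}\label{lem:transfer}
Let a sender hold a random $\bz\in\Z^d$ and a receiver a random $\bx\in\R^d$, and let $J\ge1$ be an integer. There is a protocol that always uses $O(J^2d\log q)$ bits and has the following property. If $\Exp{\|\bz-\bx\|^2}\le9q^2$, then it uses $O(d\log q+J)$ bits in expectation, and the receiver obtains $\bz$ except with probability $9\cdot4^{-J}+J2^{-J}$.
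\end{lemma}

\begin{proof}
By Bertrand's postulate, fix a prime $P$ with $2^{J+1}qd<P\le2^{J+2}qd$. The sender picks a uniform residue $s$ modulo $P$, and transmits $s$ and the fingerprint $\sum_iz_is^{i-1}\bmod P$. In stage $j=1,\dots,J$, it sends $\bz$ at radius $2^jq$. The receiver decodes around $\bx$, accepts if it finds a point with the right fingerprint, and replies with one bit. They stop at the first acceptance; if there is none, the receiver uses $\bm0$. Stage $j$ costs $O(jd\log q)$ bits, which gives the worst-case bound.

Put $D=\|\bz-\bx\|$, so that $\Prob{D>2^jq}\le9\cdot4^{-j}$. Stage $j\ge2$ is reached only if $D>2^{j-1}q$. The expected cost is therefore
\[
O(\log P)+\sum_{j\ge1}O(4^{-j}jd\log q)=O(d\log q+J).
\]

Now fix $\bz$ and $\bx$ with $D\le2^Jq$. The protocol can fail only by accepting a decoded point $\bz'\ne\bz$. There are at most $J$ candidates for $\bz'$, and they do not depend on $s$. Each has $\|\bz-\bz'\|_1\le2^{J+1}qd<P$ by \eqref{eq:norm}. So $\sum_i(z_i-z_i')s^{i-1}$ is a nonzero polynomial modulo $P$ of degree less than $d$, and it vanishes with probability at most $d/P\le2^{-J}$.
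\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:VR2}]
Scale so that $\sigma=q$. As in \cite{DGMAA}, we use a star with a uniformly random leader. Machine $1$ draws the leader and announces it along a binary tree, at a cost of $O(\log n)$ bits per machine. Let
\[
\bz_v=\rd(\bx_v),\qquad \EST=\rd\Bigl(\frac1n\sum_v\bz_v\Bigr).
\]
Given the inputs, $\EST$ has mean $\bm\mu$ and is within $2=2\sigma/q$ of it. This gives the required mean and variance.

Using Lemma~\ref{lem:transfer}, the leader collects each $\bz_v$ and returns $\EST$ to each machine. In each of these fewer than $2n$ transfers, the root mean square distance between the intended vector and the receiver's input is at most $2\sigma+2\le3q$. This follows from the triangle inequality through $\grad$ and from $V\le\sigma^2$. For a suitable $J=O(\log n)$, all transfers therefore succeed except with probability $n^{-c}$.

A failed transfer may cause the leader to return a vector other than $\EST$. By the worst-case bound, this adds only $O(n^{-c}J^2d\log q)=O(d\log q)$ to the expected cost of a transfer. So, whichever machine leads, each transfer costs $O(d\log q+\log n)$ expected bits. A machine takes part in $2(n-1)$ transfers with probability $1/n$, and in two otherwise.
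\end{proof}

\section{Lower Bound}\label{sec:LB}

As in \cite{DGMAA}, a machine's output is determined by its input, the random choices (which may be shared), and the string of bits it receives.

\begin{proof}[Proof of Theorem~\ref{thm:LB}]
Give the machine in question the input $\bm0$. Give all the others one common vector, uniform in the ball of radius $y$ around $\bm0$. Then $\bm\mu$ is uniform in a ball of radius $\rho=\frac{n-1}{n}y\ge y/2$. Let $L$ be the number of bits the machine receives, and put $\delta=2^{-3b/(2d)}\rho/12$.

Fix the algorithm's random choices. The machine has fewer than $2^{3b/2+1}$ possible outputs with $L\le3b/2$. Comparing volumes, each is within $\delta$ of $\bm\mu$ with probability at most $(\delta/\rho)^d$. Averaging over the random choices gives
\[
\Prob{L\le3b/2\text{ and }\|\EST-\bm\mu\|\le\delta}\le2\cdot12^{-d}\le\tfrac16 .
\]
By Markov's inequality, $\Prob{L\le3b/2}\ge\frac13$. So the error exceeds $\delta$ with probability at least $\frac16$, and some input has output variance at least $\delta^2/6=\Omega(y^22^{-3b/d})$.
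\end{proof}

\section{Conclusions}

The optimal trade-off of Davies et al.\ needs only coordinate-wise rounding, a greedy coloring of $\Z^d$, and addition with carries. Our results concern the number of bits. The decoder searches a ball exhaustively, and Algorithm~\ref{alg:tree} takes $O(n)$ rounds, so we do not replace the fast, nearly optimal schemes of \cite{DGMAA,MST}. We have also not revisited the sublinear-communication scheme or the variance reduction lower bounds of \cite{DGMAA}.

\begin{thebibliography}{99}
\bibitem{QSGD} D.~Alistarh, D.~Grubic, J.~Li, R.~Tomioka and M.~Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. \emph{NeurIPS}, 2017.
\bibitem{DGMAA} P.~Davies, V.~Gurunathan, N.~Moshrefi, S.~Ashkboos and D.~Alistarh. New bounds for distributed mean estimation and variance reduction. \emph{ICLR}, 2021. Theorem numbers refer to arXiv:2002.09268.
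\bibitem{FS} R.~W. Floyd and L.~Steinberg. An adaptive algorithm for spatial greyscale. \emph{Proceedings of the Society for Information Display} 17, 1976.
\bibitem{Gil} E.~N. Gilbert. A comparison of signalling alphabets. \emph{Bell System Technical Journal} 31, 1952.
\bibitem{KN} B.~Kalyanasundaram and C.~Newport. On the local communication complexity of counting and modular arithmetic. arXiv:2111.11460, 2021.
\bibitem{KuN} E.~Kushilevitz and N.~Nisan. \emph{Communication Complexity}. Cambridge University Press, 1997.
\bibitem{MST} P.~Mayekar, A.~T. Suresh and H.~Tyagi. Wyner-Ziv estimators: Efficient distributed mean estimation with side information. \emph{AISTATS}, 2021. arXiv:2011.12160.
\bibitem{RM} A.~Reani and N.~Merhav. Universal quantization for separate encodings and joint decoding of correlated sources. arXiv:1411.3597, 2014.
\bibitem{Rogers} C.~A. Rogers. A note on coverings and packings. \emph{Journal of the London Mathematical Society} 25, 1950.
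\bibitem{SSRY} A.~T. Suresh, Z.~Sun, J.~H. Ro and F.~Yu. Correlated quantization for distributed mean estimation and optimization. \emph{ICML}, 2022. arXiv:2203.04925.
\bibitem{SYKM} A.~T. Suresh, F.~X. Yu, S.~Kumar and H.~B. McMahan. Distributed mean estimation with limited communication. \emph{ICML}, 2017.
\bibitem{VM} H.~Vardhan and A.~Mazumdar. Collaborative compressors in distributed mean estimation with limited communication budget. \emph{TMLR}, 2025. arXiv:2601.18950.
\bibitem{Wit} H.~S. Witsenhausen. The zero-error side information problem and chromatic numbers. \emph{IEEE Transactions on Information Theory} 22, 1976.
\bibitem{Ziv} J.~Ziv. On universal quantization. \emph{IEEE Transactions on Information Theory} 31, 1985.
\end{thebibliography}

\end{document}
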